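# A Short Proof of the Risk Bound for Structured Variational Inference in State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured variational inference approximates the posterior of a state-space model while keeping the dependence between the latent states. Wang, Yang, Pati and Bhattacharya (2022) stated a finite-sample bound on its Rényi risk. We give a short, self-contained proof of this bound: the excess risk is dominated by one random variable, whose $L^2$ norm is bounded by the triangle inequality. The neighborhoods, the hypotheses and the risk inequality are unchanged. The constant 5 in the published failure probability has to change, because we show that the statement is false with any universal constant in its place. Our proof replaces it by an explicit factor with two correction terms, each of which is necessary. The factor tends to 1 in stable linear Gaussian models, and the published convergence rates remain valid.

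## 1 Introduction

Variational inference (VI) replaces posterior sampling by optimization over a tractable family of distributions. Its accuracy depends on which features of the posterior the family preserves. For tempered likelihoods, a frequentist theory has grown out of the information inequality of Zhang (2006). Bhattacharya *et al.* (2019) treated fractional posteriors, Alquier & Ridgway (2020) their variational approximations, and Yang *et al.* (2020) models with latent variables. Banerjee *et al.* (2021) considered observed Markov chains, using mixing conditions to control the variance of the log-likelihood ratio.

In state-space models (SSMs), a fully factorized approximation can be inconsistent (Wang & Titterington, 2004); Frazier *et al.* (2022) analyze related failures. Barber & Chiappa (2007) separate the parameters from the latent path but leave the law of the path unrestricted. The main theorem of Wang *et al.* (2022), henceforth WYPB, is a risk bound for this family.

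The simplest earlier argument we know for such high-probability bounds is the one shared by Alquier & Ridgway, Yang *et al.*, Banerjee *et al.* and WYPB. It first establishes a PAC-Bayes inequality at an auxiliary confidence level. It then bounds the mean and variance of an integrated log-likelihood ratio and applies Chebyshev's inequality. Finally, it combines the two exceptional events and tunes the auxiliary level.

This article gives a proof with one exceptional event and no auxiliary level. It uses only the inequalities of Jensen, Hölder, Minkowski and Markov, and the orthogonality of martingale differences. Two ideas are borrowed, though no result is assumed. The normalized likelihood ratio and its use with Jensen's inequality come from Zhang (2006, Lemma 2.1); see also van Erven (2014). The trial distribution comes from Yang *et al.* (2020). The simplification is to keep all inequalities pathwise and finish in $L^2$.

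**We do not prove WYPB's theorem exactly as printed, because that statement is false** (Theorem 2). Theorem 1 proves the same inequality, for every model and every choice of radii, with their constant 5 replaced by an explicit factor $K$. It contains the printed statement whenever $K\le5$.

### 1.1 Notation

For densities $p,q$ and $\alpha\in(0,1)$, put
$$\mathrm{KL}(p\|q)=\int p\log\frac pq,\qquad V(p\|q)=\int p\log^2\frac pq,\qquad D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$
We write $\langle H\rangle_q$ for the mean of $H$ under $q$, and $t_+=\max(t,0)$. The symbols $\mathbb P$ and $\mathbb E$ refer to the true model, and $\|U\|_2=(\mathbb EU^2)^{1/2}$. Densities are jointly measurable and are taken with respect to $\sigma$-finite measures.

## 2 Background

We first fix the model and then the variational objective.

### 2.1 State-Space Models

A hidden Markov chain $X=(X_1,\dots,X_n)$ has joint density $\pi_\lambda$. Given $X$, the observations $Y=(Y_1,\dots,Y_n)$ are independent, with densities $p(\cdot\mid X_i,\mu)$. For $\theta=(\lambda,\mu)$, the complete and marginal likelihoods are
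$$p_\theta(x,y)=\pi_\lambda(x)\prod_{i=1}^np(y_i\mid x_i,\mu),\qquad p_\theta(y)=\int p_\theta(x,y)\,dx.\tag{1}$$
The prior is $P=P_\lambda\otimes P_\mu$. The true parameter is $\theta^*=(\lambda^*,\mu^*)$, and $p_*=p_{\theta^*}$.

The leading example is the linear Gaussian state-space model (LGSSM),
$$X_i\mid X_{i-1}\sim\mathcal N(AX_{i-1},\Sigma_V),\qquad Y_i\mid X_i\sim\mathcal N(BX_i,\Sigma_H),\qquad X_0=0.\tag{2}$$
Here $\lambda=(A,\Sigma_V)$ and $\mu=(B,\Sigma_H)$, the covariances are positive definite, and the dimensions are fixed. We call the model *stable* if $A^*$ has spectral radius below 1.

### 2.2 Variational Inference in State-Space Models

Fix $\alpha\in(0,1)$. A structured variational solution $(\widehat q,\widehat r)$ minimizes
$$\Psi(q,r)=\left\langle\log\frac{dq}{dP}(\theta)+\alpha\log\frac{r(x)\,p_*(Y)}{p_\theta(x,Y)}\right\rangle_{q\otimes r}\tag{3}$$
over laws $q\ll P$ for the parameter and densities $r$ for the whole latent path. The factor $p_*(Y)$ only adds a constant, so the solution does not depend on $\theta^*$. In the notation of WYPB, $\Psi=\alpha\Psi_{n,\alpha}$, and this equals the criterion in their equation (7) up to an additive constant.

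## 3 Variational Risk Bounds for State-Space Models

The loss is $D_\alpha^{(n)}(\theta,\theta^*)=n^{-1}D_\alpha(p_\theta\|p_*)$, computed between the marginal densities of $Y$. Given positive non-decreasing functions $f_\lambda,f_\mu$ and radii $\varepsilon_\lambda,\varepsilon_\mu$, set
$$\Delta_\lambda=f_\lambda(n)\varepsilon_\lambda^2,\qquad\Delta_\mu=nf_\mu(n)\varepsilon_\mu^2,\qquad\Delta=\Delta_\lambda+\Delta_\mu.$$
Define the emission divergences
$$D_i(\mu)=\mathrm{KL}\big[p(\cdot\mid X_i,\mu^*)\,\|\,p(\cdot\mid X_i,\mu)\big],\qquad V_i(\mu)=V\big[p(\cdot\mid X_i,\mu^*)\,\|\,p(\cdot\mid X_i,\mu)\big].$$
The neighborhoods of WYPB are
$$\mathcal B_\lambda=\{\lambda:\ \mathrm{KL}(\pi_{\lambda^*}\|\pi_\lambda)\vee V(\pi_{\lambda^*}\|\pi_\lambda)\le\Delta_\lambda\},$$
$$\mathcal B_\mu=\{\mu:\ \mathbb ED_i(\mu)\vee\mathbb EV_i(\mu)\le\Delta_\mu/n\ \text{ for all }i\le n\}.$$

WYPB introduce the density in the first neighborhood as $p(X\mid Y,\theta)$, but their proof and applications use $\pi_\lambda$. We follow the latter reading, which makes $\mathcal B_\lambda$ a nonrandom set of values of $\lambda$. Our counterexamples apply under both readings.

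Membership in $\mathcal B_\mu$ bounds $\sum_iD_i(\mu)$ by $\Delta_\mu$ only on average. We measure the overshoot by $\tau$, and define
$$\tau=\sup_{\mu\in\mathcal B_\mu}\Big\|\Big(\sum_{i=1}^nD_i(\mu)-\Delta_\mu\Big)_+\Big\|_2,\qquad K=\Big(1+\frac{\tau+1/\alpha}{\sqrt\Delta}\Big)^2.\tag{4}$$
Both are always finite, by Lemma 1 below. The main result is proved in full in Section 5.

**Theorem 1.** *Let $(\varepsilon_\lambda,\varepsilon_\mu)\in(0,1)^2$ and $D>1$. With probability at least $1-K/\{(D-1)^2\Delta\}$,*
$$\int D_\alpha^{(n)}(\theta,\theta^*)\,\widehat q(d\theta)\le\frac{D\alpha}{1-\alpha}\Big(\frac{f_\lambda(n)}n\varepsilon_\lambda^2+f_\mu(n)\varepsilon_\mu^2\Big)-\frac{\log P_\lambda(\mathcal B_\lambda)+\log P_\mu(\mathcal B_\mu)}{n(1-\alpha)}.\tag{5}$$
*In particular, $K$ may be replaced by 5 whenever $\tau+1/\alpha\le(\sqrt5-1)\sqrt\Delta$, for example when $\tau^2\le\Delta$ and $\alpha^2\Delta\ge18$.*

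Inequality (5) is inequality (11) of WYPB, who assert it with 5 in place of $K$ in all cases. To see why a correction is needed, let
$$K_0=(D-1)^2\Delta\;\mathbb P\{\text{(5) fails}\}$$
be the smallest valid constant in a given instance.

**Theorem 2.** *Fix any $\alpha\in(0,1)$ and take $f_\lambda=f_\mu=1$.*

*(i) There are a two-state SSM and a prior such that, for $\varepsilon_\lambda=\varepsilon_\mu=1/3$, $D=2$ and every $n\ge4/\alpha$, inequality (5) fails with probability at least $1/9$. Moreover, $K_0\ge\tau^2/(64\Delta)$.*

*(ii) For every $n$ and every pair of radii, there are a model with i.i.d. observations, a prior and a $D>1$ for which $\tau=0$ and $K_0\ge e^{-6}/(\alpha^2\Delta)$.*

In (i), the printed theorem allows a failure probability of only $45/(n+1)$, which is below $1/9$ once $n\ge405$. Since $K\le3\{1+\tau^2/\Delta+1/(\alpha^2\Delta)\}$, the examples also show that each correction term is attained up to an absolute factor.

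## 4 Applications to Concrete State-Space Models

We first bound $\tau$, which recovers the printed statement in stable LGSSMs. We then recover the rates for general models. The proofs are in the supplement and play no part in the proof of Theorem 1.

### 4.1 Risk Bound in Stable LGSSMs

**Lemma 1.**

1. *Suppose $\operatorname{Var}\sum_ig_i(X_i)\le\kappa\sum_i\operatorname{Var}g_i(X_i)$ for all square-integrable $g_i(X_i)$. Then $\tau^2\le\kappa\Delta_\mu$. One may take $\kappa=1$ for independent states, and $\kappa=n$ for any chain.*
2. *In a stable LGSSM, $\tau^2\le C\Delta_\mu^2/n$, where $C$ depends only on $\lambda^*$.*

Part 2 gives $\tau^2/\Delta\le C\Delta/n$, and the next result follows at once.

**Corollary 1.** *In a stable scalar or multivariate LGSSM, suppose $\Delta\to\infty$ and $\Delta/n\to0$. Then $K\to1$. Hence the theorem of WYPB holds as printed for all large $n$ and all $D>1$.*

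These two limits are the conditions under which WYPB apply their theorem.

### 4.2 Risk Bound in General State-Space Models

Parametric rates need no mixing assumption, because shrinking $\varepsilon_\mu$ controls $\tau$ at a logarithmic cost.

**Corollary 2.** *Let $\lambda\in\mathbb R^{d_\lambda}$, $\mu\in\mathbb R^{d_\mu}$ and $f_\lambda,f_\mu\ge1$. Suppose that, on a fixed neighborhood of $\theta^*$, the prior densities are bounded away from zero and*
$$\mathrm{KL}(\pi_{\lambda^*}\|\pi_\lambda)\vee V(\pi_{\lambda^*}\|\pi_\lambda)\le C_1f_\lambda(n)\|\lambda-\lambda^*\|^2,$$
$$\max_{i\le n}\{\mathbb ED_i(\mu)\vee\mathbb EV_i(\mu)\}\le C_2f_\mu(n)\|\mu-\mu^*\|^2.$$
*Then there is a constant $C$ such that, for all $n$ and $u\ge1$, with probability at least $1-u^{-2}$,*
$$\int D_\alpha^{(n)}(\theta,\theta^*)\,\widehat q(d\theta)\le C\,\frac{u+d_\lambda\log f_\lambda(n)+d_\mu\log(nf_\mu(n))}n.$$
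*In an LGSSM where $A^*$ has spectral radius at most 1, the two quadratic bounds hold with polynomial $f_\lambda$ and $f_\mu$.*

Taking $u=D(\log n)^{\beta/2}$ gives the rates and probabilities of Corollaries 1–3 of WYPB in fixed dimension, with $(\log n)^{\beta/2}$ in place of $(\log n)^\beta$ in the risk. The lower bound on the prior densities is implicit in their proof as well.

## 5 Proof of Theorem 1

Put $\rho(\theta)=n(1-\alpha)D^{(n)}_\alpha(\theta,\theta^*)$, $\mathcal B=\mathcal B_\lambda\times\mathcal B_\mu$ and $L=-\log P(\mathcal B)$. Then (5) reads
$$\langle\rho\rangle_{\widehat q}\le L+\alpha D\Delta,\tag{6}$$
and we may assume $L<\infty$. We bound $\widehat\Psi=\Psi(\widehat q,\widehat r)$ from both sides. All inequalities hold almost surely.

**Upper bound.** Draw $(\lambda,\mu)$ from $P(\cdot\mid\mathcal B)$, independently of $(X,Y)$. Set
$$\xi_0=\log\frac{\pi_{\lambda^*}(X)}{\pi_\lambda(X)},\qquad\xi_i=\log\frac{p(Y_i\mid X_i,\mu^*)}{p(Y_i\mid X_i,\mu)}\quad(1\le i\le n).$$
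With $D_0=\mathrm{KL}(\pi_{\lambda^*}\|\pi_\lambda)\le\Delta_\lambda$ and $D_i=D_i(\mu)$, we have
$$\sum_{i=0}^n\xi_i\le\Delta+M+S,\qquad\text{where}\quad M=\sum_{i=0}^n(\xi_i-D_i),\quad S=\Big(\sum_{i=1}^nD_i-\Delta_\mu\Big)_+.$$
Given $(\lambda,\mu)$, reveal $X,Y_1,\dots,Y_n$ in this order. The terms of $M$ are then martingale differences, so $\|M\|_2^2\le\sum_{i=0}^n\mathbb E\xi_i^2\le\Delta$. Also $\|S\|_2\le\tau$ by (4).

Evaluate (3) at $q=P(\cdot\mid\mathcal B)$ and $r=p_*(\cdot\mid Y)$. Since $r(x)p_*(Y)=p_*(x,Y)$, minimality gives
$$\widehat\Psi\le L+\alpha\,\mathbb E\Big[\sum_{i=0}^n\xi_i\,\Big|\,Y\Big]\le L+\alpha\Delta+\alpha\,\mathbb E[M+S\mid Y].\tag{7}$$

**Lower bound.** By definition, $\mathbb E\{p_\theta(Y)/p_*(Y)\}^\alpha=e^{-\rho(\theta)}$. Hence
$$Z=\int_{\{\rho<\infty\}}e^{\rho(\theta)}\Big(\frac{p_\theta(Y)}{p_*(Y)}\Big)^\alpha P(d\theta)\qquad\text{satisfies}\qquad\mathbb EZ\le1.$$
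The omitted set has no $\widehat q$-mass, because $p_\theta(Y)=0$ for $P$-almost every $\theta$ in it, while $\widehat\Psi<\infty$ by (7). Apply Jensen's inequality, and then Hölder's inequality in the form $\int\widehat r(x)^{1-\alpha}p_\theta(x,Y)^\alpha dx\le p_\theta(Y)^\alpha$:
$$\langle\rho\rangle_{\widehat q}-\widehat\Psi\le\log\left\langle\frac{e^{\rho(\theta)}}{(d\widehat q/dP)(\theta)}\Big(\frac{p_\theta(x,Y)}{\widehat r(x)\,p_*(Y)}\Big)^\alpha\right\rangle_{\widehat q\otimes\widehat r}\le\log Z\le\sqrt Z.\tag{8}$$

**Conclusion.** Adding (7) and (8) gives
$$\langle\rho\rangle_{\widehat q}\le L+\alpha(\Delta+W),\qquad W=\mathbb E[M+S\mid Y]+\sqrt Z/\alpha.$$
Conditional expectation contracts $L^2$, so $\|W\|_2\le\sqrt\Delta+\tau+1/\alpha=\sqrt{K\Delta}$. If (6) fails, then $W>(D-1)\Delta$. By Markov's inequality for $W^2$, this has probability at most $K/\{(D-1)^2\Delta\}$. ∎

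**Remark.** One can instead keep the printed probability $1-5/\{(D-1)^2\Delta\}$ in every model and adjust (5). Keeping $\Delta$ fixed, use the radius $\varepsilon_\mu/\sqrt n$ in $\mathcal B_\mu$, and add $\log\{18/(\alpha^2\Delta)\}/\{n(1-\alpha)\}$ to the right side. The added term is nonpositive once $\alpha^2\Delta\ge18$.

To prove this, note that $D_i^2\le V_i$ now gives $\|S\|_2\le\sum_{i=1}^n\|D_i\|_2\le\sqrt{\Delta_\mu}$. End (8) with $\log Z\le c\sqrt Z-2\log c$, where $c=\alpha\sqrt{\Delta/18}$. The resulting $W$ has norm at most $(2+18^{-1/2})\sqrt\Delta<\sqrt{5\Delta}$.

## 6 Discussions

The risk bound follows from two pathwise estimates of the optimal objective and one $L^2$ norm. The three terms of that norm come from the martingale part of the log-likelihood ratio, the fluctuation of the emission divergences along the hidden path, and the normalized likelihood ratio. The printed constant does not allow for the possible size of the last two.

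The proof never uses the Markov property, so it covers any dependence among the latent variables. It uses optimality only in (7). It therefore applies to any variational family containing the trial pair, and an optimization error of at most $\eta$ adds $\eta/\{n(1-\alpha)\}$ to (5). We have not determined whether the constant 5 is valid in LGSSMs with a unit root, although Corollary 2 gives the published rate there.

# Supplementary Material

## A Proof of Theorem 2

Both examples have the same design. The parameter $\lambda$ takes a single value, and $\mu$ ranges over $\{\mu^*,\mu',\mu''\}$. The prior is uniform on $\{\mu',\mu''\}$, with $\mu'\in\mathcal B_\mu$ and $\mu''\notin\mathcal B_\mu$.

The law of $X$ given $Y$ will be the same for all $\theta$ with $p_\theta(Y)>0$. Thus $L=\log2$ under either reading of $\mathcal B_\lambda$, and (3) splits as
$$\Psi(q,r)=\mathrm{KL}(q\|P)-\alpha\Big\langle\log\frac{p_\theta(Y)}{p_*(Y)}\Big\rangle_q+\alpha\,\mathrm{KL}\big(r\,\|\,p_*(\cdot\mid Y)\big).$$
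Its unique minimizer has $\widehat q(d\theta)\propto p_\theta(Y)^\alpha P(d\theta)$. Whenever the likelihoods of $\mu'$ and $\mu''$ are equal and positive, it follows that
$$\langle\rho\rangle_{\widehat q}=\tfrac12\{\rho(\mu')+\rho(\mu'')\}.\tag{S1}$$

**(i)** Let $X_1\sim\mathrm{Bernoulli}(1/9)$ and $X_i=X_1$ for all $i$. For $\mu=(m_0,m_1)$, let $Y_i=(-1)^{X_i}U_i$, where given $X$ the $U_i$ are independent and uniform on $(0,e^{m_{X_i}})$. The sign of $Y_i$ reveals $X_i$. Take
$$\mu^*=(0,0),\qquad\mu'=(0,1),\qquad\mu''=(1,1).$$
Then $D_i(\mu')=V_i(\mu')=X_i$, whose mean is $1/9=\varepsilon_\mu^2$, while $D_i(\mu'')=1$. So $\mu'\in\mathcal B_\mu$ and $\mu''\notin\mathcal B_\mu$. Also $p_{\mu''}(Y)/p_*(Y)=e^{-n}$ almost surely, so $\rho(\mu'')=\alpha n$.

On the event $\{X_1=1\}$, of probability $1/9$, the two likelihoods are equal. Since $\rho\ge0$ and $\Delta=(n+1)/9$, equation (S1) gives, for $n\ge4/\alpha$,
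$$\langle\rho\rangle_{\widehat q}-2\alpha\Delta\ge\frac{\alpha n}2-\frac{2\alpha(n+1)}9=\frac{\alpha(5n-4)}{18}\ge\frac89>\log2.$$
So (6) fails on this event, and $K_0\ge\Delta/9$. Finally, $\tau^2=\frac19(8n/9)^2\le\frac{64}9\Delta^2$, which gives $K_0\ge\tau^2/(64\Delta)$.

**(ii)** Use a single latent state. Put $\delta=\varepsilon_\mu^2$ and $s=1-e^{-6/n}$. Under $\mu^*$, $\mu'$ and $\mu''$, let the observations be i.i.d. uniform on
$$(0,1),\qquad(0,e^\delta),\qquad(s,s+e^\delta),$$
respectively. Then $D_i(\mu')=\delta$, $V_i(\mu')=\delta^2\le\delta$ and $D_i(\mu'')=\infty$. Hence $\mathcal B_\mu=\{\mu^*,\mu'\}$ and $\tau=0$. Direct integration gives $\rho(\mu')=\alpha n\delta$ and $\rho(\mu'')=\alpha n\delta+6$.

With probability $e^{-6}$, all observations exceed $s$. The two likelihoods are then equal, so $\langle\rho\rangle_{\widehat q}=\alpha n\delta+3$. For $D=1+1/(\alpha\Delta)$, the right side of (6) is
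$$\log2+\alpha n\delta+\alpha\varepsilon_\lambda^2+1<\alpha n\delta+3.$$
Therefore $K_0\ge(D-1)^2\Delta e^{-6}=e^{-6}/(\alpha^2\Delta)$. ∎

**Remark.** The examples locate two gaps in the published proof. That proof bounds the variance of $\mathbb E[\sum_i\xi_i\mid Y]$ by $2\Delta$, whereas in (i) this variable is $nX_1$, with variance $8n^2/81$. It also drops the term $\log(1/\zeta)$ coming from its auxiliary confidence level $\zeta$, and (ii) shows that this term cannot always be absorbed.

Reducibility of the chain in (i) is not essential. Let the chain redraw its state from $\mathrm{Bernoulli}(1/9)$ with probability $1/(2n)$ at each step. It is then stationary with positive transition probabilities, and $\mathcal B_\mu$ and $\rho(\mu'')$ are unchanged. Inequality (6) still fails when all $X_i=1$, which has probability at least $1/18$. This exceeds $45/(n+1)$ for $n\ge810$.

## B Proof of Lemma 1

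Fix $\mu\in\mathcal B_\mu$ and write $D_i=D_i(\mu)$. Since $\mathbb E\sum_iD_i\le\Delta_\mu$,
$$\Big\|\Big(\sum_iD_i-\Delta_\mu\Big)_+\Big\|_2^2\le\operatorname{Var}\sum_iD_i.$$
Jensen's inequality gives $D_i^2\le V_i$, so $\sum_i\operatorname{Var}D_i\le\Delta_\mu$. This proves part 1. The choice $\kappa=n$ is valid by the Cauchy–Schwarz inequality.

In model (2), $D_i=c+X_i^\top QX_i$, where $c\ge0$ is nonrandom and $Q=\frac12(B-B^*)^\top\Sigma_H^{-1}(B-B^*)$. From $\operatorname{tr}(Q\Sigma_V^*)\le\mathbb ED_1\le\Delta_\mu/n$ we get $\operatorname{tr}Q\le C\Delta_\mu/n$.

For $i\le j$, let $\Gamma_{ij}=\mathbb EX_jX_i^\top=(A^*)^{j-i}\operatorname{Cov}(X_i)$. Stability gives $\|\Gamma_{ij}\|_{\mathrm{op}}\le C\gamma^{j-i}$ for some $\gamma<1$. By the Gaussian fourth-moment formula,
$$\operatorname{Cov}(D_i,D_j)=2\|Q^{1/2}\Gamma_{ij}Q^{1/2}\|_F^2\le2(\operatorname{tr}Q)^2\|\Gamma_{ij}\|_{\mathrm{op}}^2\le C\frac{\Delta_\mu^2}{n^2}\gamma^{2(j-i)}.$$
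Summing over $i$ and $j$ proves part 2. ∎

## C Proof of Corollary 2

Choose $\varepsilon_\lambda^2=1/\{2f_\lambda(n)\}$ and $\varepsilon_\mu^2=1/\{2n^2f_\mu(n)\}$. Then $\Delta\le1$, and Lemma 1 gives $\tau^2\le n\Delta_\mu\le1$. Hence $K\Delta\le9/\alpha^2$. For $D=1+3u/(\alpha\Delta)$, the failure probability in Theorem 1 is at most $u^{-2}$, and $\alpha D\Delta\le1+3u$.

By the quadratic bounds, $\mathcal B_\lambda$ and $\mathcal B_\mu$ contain Euclidean balls about $\lambda^*$ and $\mu^*$ of radii $c\varepsilon_\lambda$ and $c\varepsilon_\mu$, with $c>0$ independent of $n$. The lower bound on the prior densities then gives
$$L\le C+d_\lambda\log f_\lambda(n)+d_\mu\log(nf_\mu(n)).$$
Substituting into (6) proves the risk bound.

For the LGSSM, compare $\mathcal N(G^*x,\Sigma^*)$ with $\mathcal N(Gx,\Sigma)$, where $(G,\Sigma)$ is at a small distance $h$ from $(G^*,\Sigma^*)$. With $m=(G^*-G)x$, the log density ratio at $G^*x+z$ is
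$$\tfrac12\log\frac{\det\Sigma}{\det\Sigma^*}+\tfrac12z^\top\big(\Sigma^{-1}-(\Sigma^*)^{-1}\big)z+z^\top\Sigma^{-1}m+\tfrac12m^\top\Sigma^{-1}m.$$
This is $O(h(1+\|z\|^2+\|x\|^2))$. Its mean under $z\sim\mathcal N(0,\Sigma^*)$ is $O(h^2(1+\|x\|^2))$, since the first-order terms cancel. So both one-step divergences are at most $Ch^2(1+\|x\|^4)$, for transitions and emissions alike.

If $A^*$ has spectral radius at most 1, its powers grow at most polynomially, and so does $\max_{i\le n}\mathbb E\|X_i\|^4$. Summing the $n$ transition terms costs a factor of at most $n$ for $\mathrm{KL}$, and at most $n^2$ for $V$ by Minkowski's inequality. The quadratic bounds therefore hold with polynomial $f_\lambda$ and $f_\mu$. ∎
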